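# A Few Fixed Permutations Cannot Keep the Savings of Correlated Pooled Testing on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Yu, Liu, Chang and Chen reduce the cost of Dorfman testing by arranging the nodes of a social graph in one permutation and pooling consecutive nodes. The permutation does not depend on the prevalence rate. We determine how well any method of this kind can do in the worst case. Consider noiseless tests, groups of a common size at most $M$, and independent cascades from uniformly random seeds, with a fixed propagation probability and a fixed number of generations. Compared with a permutation chosen for the actual prevalence rate, the best single permutation loses a factor $\Theta(M^{1/5})$ on the worst graph. The best list of $k$ permutations loses $\Theta(M^{1/(3k+2)})$, so $\Theta(\log M)$ permutations are necessary and sufficient for a constant factor. If the propagation probability is also unknown and can be arbitrarily small, then for two-generation cascades the loss is $\Theta(\sqrt M)$ for every $k$, the same as for random pooling.

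**Keywords:** group testing, social networks, independent cascades, lower bounds, graph covers.

## I. Introduction

Pooled testing makes it affordable to screen a large population for a rare infection. Dorfman's two-stage method [1] tests disjoint groups of samples and then retests the members of each positive group. Suppose that $n$ samples are divided according to a partition $\mathcal P$, and that a group $S$ is positive with probability $p(S)$. The *expected relative cost*, or simply the cost, is

$$\frac1n\sum_{S\in\mathcal P}\bigl(1+|S|\,p(S)\bigr).\tag{1}$$

Let $r_1$ be the prevalence rate, that is, the expected fraction of positive samples. The cost is always at least $r_1$. For i.i.d. samples, the best cost is about $2\sqrt{r_1}$ when $r_1$ is small.

Correlation can move the cost from $\sqrt{r_1}$ towards $r_1$. Lendle *et al.* [2] showed savings for exchangeable samples. Lin *et al.* [3] proved savings for a regenerative arrival process and then turned to social graphs. They defined a *pooling strategy* as a permutation of the nodes, to be cut into consecutive groups of a common size. Their hierarchical agglomerative algorithm computes the permutation from the graph alone. In simulations on three real networks, it saved roughly 20%–35% over random pooling. An attraction of this design is that the permutation is computed once. When the prevalence rate changes, only the group size needs adjusting.

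Other work treats a specified infection distribution. Bertolotti and Jadbabaie [4] analyzed pooling by community in a stochastic block model. Silva and Singh [5] showed that choosing the best groups on a network is computationally hard, and gave heuristics. Landolfi and Lall [6] optimized Dorfman groups for symmetric distributions. More general testing schemes with hypergraph or graph priors appear in [7], [8]. We know of no earlier bound on the loss caused by reusing one permutation. The closest analogue is cache-oblivious layout, where one ordering of a tree is within a constant factor of optimal for every memory block size [9]. We show that no such guarantee holds for pooling on general graphs.

We use the independent cascade model [10] in the form simulated in [3]. Let $G$ be an undirected graph with $n$ nodes. We make three assumptions.

- **(A1) Random seeds:** The seeds are a uniformly random set of $s$ nodes, where $1\le s\le n$.
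- **(A2) $D$ generations:** For each seed, the edges are live independently with probability $\phi\in(0,1]$. The seed infects every node that it reaches by a live path of length at most $D$, where $D\ge1$. Different seeds may use the same live edges or independent ones.
- **(A3) Consecutive groups:** A permutation is cut into consecutive groups of a common size $h\le\min(M,n)$, with a possibly shorter last group. Tests are noiseless.

Let $C_s(\sigma)$ be the cost (1) of the permutation $\sigma$ with $s$ seeds and the best allowed group size. Let $C_s^*=\min_\sigma C_s(\sigma)$. Suppose that a laboratory prepares $k\ge1$ permutations, knowing $G$, $\phi$, $D$ and $M$. It then learns $s$ and uses the best of them. Its worst-case loss is

$$\rho_k(M)=\sup_G\ \min_{\sigma_1,\dots,\sigma_k}\ \max_s\ \frac{\min_i C_s(\sigma_i)}{C_s^*}.$$

The design in [3] has $k=1$. Throughout, we assume (A1) and (A2) and write $\gamma=\phi^D$. The main result is the following lower bound.

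**Theorem 1.** *For all $k,M\ge1$,*
$$\rho_k(M)\ge 2^{-13}\,\gamma\, M^{1/(3k+2)}.$$

The second result matches it up to a factor depending only on $\gamma$.

**Theorem 2.** *For all $k,M\ge1$,*
$$\rho_k(M)\le 432\,\gamma^{-1}M^{1/(3k+2)},$$
*and the permutations can be chosen without knowing $\phi$. Moreover, every permutation $\sigma$ satisfies $C_s(\sigma)\le4\sqrt M\,C_s^*$.*

If the group size is unrestricted, every permutation achieves cost $O(\sqrt{r_1})$. The third result shows that a fixed list may do barely better than this, even when the cost $r_1$ is nearly attainable.

**Theorem 3.** *Fix $\phi$, $D$, $k$ and $0<\epsilon<1/4$, and put no limit on the group size. There is a graph with the following property. For any $k$ permutations there is a number of seeds at which $r_1\le\epsilon$, each of the $k$ permutations costs at least $r_1^{1/2+\epsilon}$, and another permutation costs at most $r_1^{1-\epsilon}$.*

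The graphs in Theorems 1 and 3 are very large. For one permutation, graphs of polynomial size give almost the same exponent.

**Theorem 4.** *Fix $\phi$, $D$ and $\epsilon>0$. There is a constant $c$ such that, for all large $M$, some graph with at most $M^c$ nodes has $\max_s C_s(\sigma)/C_s^*\ge M^{1/5-\epsilon}$ for every permutation $\sigma$.*

Finally, the algorithm in [3] does not use $\phi$. If one list must serve all values of $\phi$, then no list of bounded length improves on the order $\sqrt M$.

**Theorem 5.** *Let $D=2$, $k\ge1$ and $M\ge2$. There are a graph and pairs $(\phi_j,s_j)$, with $\phi_j=(2M)^{-j}$ for $0\le j\le k$, such that each pair gives $1/(8M)\le r_1\le C^*_{s_j}\le6/M$. For any $k$ permutations, there is a pair at which all of them cost at least $1/(32\sqrt M)$.*

Section II proves Theorems 1–4. Section III treats an unknown propagation probability and proves Theorem 5. Section IV discusses limitations and extensions.

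## II. Mathematical Analyses and Proofs

Write $p_s(S)$ for $p(S)$ with $s$ seeds. Let $f(S)$ be the number of nodes within distance $D$ of $S$, and put

$$u_s(S)=\min\{1,\ s f(S)/n\}.$$

This set function is monotone and subadditive, and $u_s(S)\ge|S|/n$. The probability that some seed is within distance $D$ of $S$ is at most $u_s(S)$ and at least $1-e^{-sf(S)/n}\ge u_s(S)/2$. Given such a seed, a shortest path from it to $S$ is live with probability at least $\gamma$. Hence

$$\tfrac\gamma2\,u_s(S)\le p_s(S)\le u_s(S).\tag{2}$$

The lower bounds use a population with $k+1$ good partitions, one for each of $k+1$ prevalence rates. We show that a permutation can serve each person at only one of these rates.

### A. Labels and graph covers

The first lemma turns this idea into a cost bound.

**Lemma 6.** *Suppose that at least half of $n$ nodes are designated as residents. Let $v_0,\dots,v_k$ be nonnegative monotone set functions. Let $L$ be a positive integer, and let $32/L\le\theta_j\le1$. Suppose that every set $W$ of at most $L$ residents has a labeling by $\{0,\dots,k\}$ such that*

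$$v_j(S)\ge\tfrac14\theta_j\min\{1,\theta_j|S|\}\tag{3}$$

*for every $j$ and every $S\subseteq W$ that avoids label $j$. Then for any $k$ permutations there is an index $j$ such that every partition of any of them into intervals $I$ satisfies*

$$\frac1n\sum_I\bigl(1+|I|v_j(I)\bigr)\ge\frac{\theta_j}{32}.$$

**Proof.** Cut each permutation into windows of $L$ consecutive nodes, with a possibly shorter last window. Label the residents of each window as in the hypothesis. For a given permutation, at most one label is carried by more than half of the residents. There are $k+1$ labels, so some label $j$ is avoided by at least $n/4$ residents in each of the $k$ permutations.

Refine the given partition at the window boundaries. This adds at most $n/L$ intervals and does not increase $\sum_I|I|v_j(I)$. Suppose that a refined interval $I$ contains $a$ residents whose label is not $j$. Then $1+|I|v_j(I)\ge\theta_ja/4$. This is immediate if $\theta_ja\le1$, and otherwise it follows from (3). Summing gives the lower bound $\theta_j/16-1/L\ge\theta_j/32$. ∎

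A *cover* of a multigraph is a multigraph with a surjective homomorphism onto it that is bijective on the edges at each vertex. The next lemma is standard. We include the proof because we need the size bound.

**Lemma 7.** *For each $g\ge2$, every finite loopless multigraph has a finite cover of girth greater than $g$. For fixed $g$, the cover can be taken to have polynomial size.*

**Proof.** Suppose that there are $m$ edges. Greedily assign to each edge $e$ a vector $\xi_e\in\mathbb F_2^b$ so that no nonempty set of at most $g$ edges has sum zero. This is possible with $2^b\le2(m+1)^g$. For each edge $e=yz$ and each $\eta\in\mathbb F_2^b$, join $(y,\eta)$ to $(z,\eta+\xi_e)$.

A cycle of length at most $g$ in this cover projects to a closed nonbacktracking walk that uses every edge an even number of times. The edges of that walk contain a cycle. So the new girth exceeds $g$ or is at least twice the old girth. Repeat the construction $\lceil\log_2g\rceil$ times. ∎

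For integers $t_j\ge2$, apply Lemma 7 to the incidence graph of the points and axis-parallel lines of $[t_0]\times\dots\times[t_k]$. We obtain a bipartite graph $\Gamma(t_0,\dots,t_k;g)$ of girth greater than $g$. We call its two kinds of vertices *points* and *cells*. Each point is adjacent to one cell of each type $j\in\{0,\dots,k\}$. Each cell of type $j$ is adjacent to $t_j$ points.

### B. From venue systems to social graphs

A *venue system* is a finite set $X$ of persons, each of whom attends exactly $d$ venues. For $S\subseteq X$, let $\nu(S)$ be the number of venues attended by members of $S$, divided by $d$. Fix integers $1\le\kappa_j\le t_j\le L$ and numbers $32/L\le\theta_j\le1$, and put $\lambda_j=1/(t_j\kappa_j)$. We consider two properties.

- **(B1) Good blocks:** For each $j$ there are disjoint sets of size $t_j$, called *$j$-blocks*, each with $\nu\le\kappa_j$. They cover all but at most a fraction $1/t_j$ of $X$.
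- **(B2) Conflict:** Every $W\subseteq X$ with $|W|\le L$ has a labeling by $\{0,\dots,k\}$ such that $\lambda_j\nu(S)\ge\theta_j\min\{1,\theta_j|S|\}$ whenever $S\subseteq W$ avoids label $j$.

**Lemma 8.** *Given a venue system satisfying (B1) and (B2), there are a graph $G$ and seed numbers $s_0,\dots,s_k$ with the following properties.*

1. *With $s_j$ seeds, $\gamma\lambda_j/16\le r_1\le3\lambda_j$.*
2. *With $s_j$ seeds, some permutation with group size $t_j$ costs at most $5/t_j$.*
3. *For any $k$ permutations there is an index $j$ such that, with $s_j$ seeds, every partition of any of them into intervals costs at least $\gamma\theta_j/64$.*

*For fixed $k$ and $D$, the size of $G$ is polynomial in $L$ and the size of the venue system.*

**Proof.** We glue many copies of the system so that $f$ becomes comparable to a multiple of $\nu$. Replacing every venue by $2L$ copies does not change $\nu$, so assume $d\ge2L$. Put $\Delta=2Ld$.

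Start with one *hub* and $\Delta$ *sites*. Join the hub to each site by one edge for each venue, and mark that edge with the venue. Let $T$ be a cover of this multigraph with girth greater than $8D$. In $T$, each site has one edge with each mark, and each hub has $\Delta$ edges with each mark.

The nodes of $G$ are the hubs of $T$ and the *residents* $(\alpha,x)$, where $\alpha$ is a site and $x\in X$. Join $(\alpha,x)$ to a hub $b$ when $T$ has an edge $\alpha b$ marked with a venue that $x$ attends. Hubs form at most a fraction $1/\Delta\le\lambda_j$ of the nodes. Sending $(\alpha,x)$ to $\alpha$ projects walks in $G$ to walks in $T$.

Let $B_b$ be the ball of radius $D-1$ in $G$ around a hub $b$. The ball of radius $3D$ around $b$ in $T$ is a tree. For an edge $e$ of $T$ at $b$, let $B_{b,e}$ be the part of $B_b$ that projects into the branch through $e$. Branches through edges with the same mark are isomorphic as marked trees, so $|B_{b,e}|$ depends only on the mark of $e$. Consequently all the balls $B_b$ have a common size $w$, and $|B_{b,e}|\le w/\Delta$.

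Suppose that $B_b$ meets $B_{b'}$, where $b\ne b'$. Then both balls project into the tree of radius $3D$ around $b$. Every vertex of this tree lies in the branch at $b$ that contains $b'$, or in the branch at $b'$ that contains $b$. Therefore

$$|B_b\cap B_{b'}|\le2w/\Delta.\tag{4}$$

Let $S$ be a set of at most $L$ residents. Write $S_\alpha\subseteq X$ for its part at site $\alpha$, and $H$ for its set of adjacent hubs. Two sites share at most one hub. Summing over the sites that meet $S$, we get

$$|H|\ge\sum_\alpha\bigl(d\,\nu(S_\alpha)-L\bigr)\ge\frac d2\sum_\alpha\nu(S_\alpha).$$

The nodes within distance $D$ of $S$ form the set $S\cup\bigcup_{b\in H}B_b$. Since $|H|\le Ld$, (4) and Bonferroni's inequality give $f(S)\ge w|H|-w|H|^2/\Delta\ge w|H|/2$. Thus

$$\frac{wd}4\sum_\alpha\nu(S_\alpha)\le f(S)\le|S|+w|H|.\tag{5}$$

Replace $T$ by disjoint copies of itself so that $wd\prod_jt_j\kappa_j$ divides $n$. Set $s_j=\lambda_jn/(wd)$, so that $u_{s_j}(S)=\min\{1,\lambda_jf(S)/(wd)\}$.

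By (2) and (5), each resident is infected with probability between $\gamma\lambda_j/8$ and $2\lambda_j$. This proves part 1.

For part 2, list the $j$-blocks of all sites first. Each has $f\le2wd\kappa_j$, so it is positive with probability at most $2/t_j$. The remaining nodes form at most a fraction $2/t_j$ of all nodes. The first stage costs $1/t_j$, so the total is at most $5/t_j$.

For part 3, label any set of at most $L$ residents site by site, using (B2). The function $a\mapsto\min\{1,\theta_ja\}$ is subadditive, so (5) gives (3) with $v_j=u_{s_j}$. Now apply Lemma 6 and (2). The size bound follows from Lemma 7. ∎

### C. A venue system built from parities

We now construct the main example. It adapts an idea of Arzhantseva, Guentner and Špakula [11]. They describe vertices of a mod 2 homology cover by edge parities, and show that the resulting Hamming distance equals the graph distance below the girth. We add random colorings, with a different number of colors for each type of cell.

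**Lemma 9.** *Let $2\le\kappa_0\le\dots\le\kappa_k$ and $t_j\ge\kappa_j$ be integers, and put $\kappa_{k+1}=\infty$. Let $e_0=1$ and $e_j=\max_{i<j}t_i/\kappa_i$ for $j\ge1$. Define*

$$\theta_j=\tfrac18\min\Bigl\{\sqrt{\lambda_j/e_j},\ \lambda_j\kappa_{j+1}\Bigr\}.\tag{6}$$

*For every integer $L\ge\max_j\max\{t_j,32/\theta_j\}$, there is a venue system satisfying (B1) and (B2).*

**Proof.** Let $R=\lceil\log_2(8L)\rceil$ and $\Gamma=\Gamma(t_0,\dots,t_k;RL^2)$. A *person* is a set $x$ of edges of $\Gamma$ in which exactly one point has odd degree. Denote that point by $\bar x$. The degrees of cells are unrestricted.

A *coloring* $\omega$ gives each edge at a cell of type $j$ a color in $[\kappa_j]$. The *signature* of $x$ under $\omega$ records, for every cell and every color, the parity of the number of edges of $x$ at that cell with that color. For each coloring $\omega$, the person $x$ attends the venue consisting of $\omega$ and this signature. Thus $\nu(S)$ is the expected number of distinct signatures in $S$ under a uniformly random coloring.

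*Blocks.* Let $v$ be the cell of type $j$ adjacent to $\bar x$. Define the $j$-block of $x$ to be

$$\bigl\{\,x\triangle\{\bar xv\}\triangle\{zv\}:\ z\text{ is a point adjacent to }v\,\bigr\}.$$

These blocks have size $t_j$ and partition the persons. Under a given coloring, the signature of a member of the block is determined by the color of $zv$. Hence the block has $\nu\le\kappa_j$, which is (B1).

*Collisions.* Two distinct persons $x,y$ have the same signature exactly when every color occurs an even number of times in $x\triangle y$ at every cell. This is impossible if some cell has odd degree in $x\triangle y$. At any cell touched by $x\triangle y$, the condition has probability at most $1/2$. Indeed, once all but one of the edges of $x\triangle y$ there are colored, at most one color works for the last edge. These events are independent for different cells.

Call $x$ and $y$ *close* if $x\triangle y$ has even degree at every cell and touches at most $R$ cells. Distinct persons who are not close have the same signature with probability at most $2^{-R}\le1/(8L)$.

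*Labels.* Let $|W|\le L$. Let $F$ be the subgraph of $\Gamma$ formed by the points $\bar x$ for $x\in W$ and the edge sets $x\triangle y$ for close pairs in $W$. It contains at most $RL^2/2$ cells, so the girth condition makes it a forest. For a close pair, $x\triangle y$ is a nonempty subforest with no vertices of odd degree other than $\bar x$ and $\bar y$. Hence $\bar x\ne\bar y$, and $x\triangle y$ is the path in $F$ between them.

Root each tree of $F$ at a point. Label $x\in W$ with the type of the parent cell of $\bar x$, or with $0$ if $\bar x$ is a root. *Assign* a person with label $j$ to his or her $j$-block. For $S\subseteq W$ and a block $Q$, let $n_Q$ be the number of members of $S$ assigned to $Q$. Write $\kappa_Q=\kappa_j$ when $Q$ has type $j$. We claim that

$$\nu(S)\ge\frac18\sum_Q\min\{n_Q,\kappa_Q\}.\tag{7}$$

Order $S$ by nondecreasing depth of $\bar x$. Call a person *new* if no earlier person has the same signature. Then $\nu(S)$ is the expected number of new persons.

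Let $x$ be the $i$th person assigned to $Q$, and let $y$ be an earlier person close to $x$. The point $\bar y$ is no deeper than $\bar x$, so the path from $\bar x$ to $\bar y$ begins with the edge $\bar xv$ to the parent cell $v$. Its second edge goes to the parent of $v$ or to another child of $v$. In the latter case, the depth condition forces that child to be $\bar y$. Then $y=x\triangle\{\bar xv,\bar yv\}$ is one of the $i-1$ earlier persons assigned to $Q$.

So there are at most $i$ possible second edges as $y$ varies. If $x$ and $y$ have the same signature, then $\bar xv$ has the same color as the second edge. Adding a union bound over the persons not close to $x$, we obtain

$$\mathsf P(x\text{ is new})\ge(1-1/\kappa_Q)^i-\tfrac18.$$

For $i\le\kappa_Q$, this is at least $1/4-1/8$. Summing proves (7).

*Conflict.* Suppose that $S$ avoids label $j$. If some block of type greater than $j$ has $n_Q\ge\kappa_Q$, then the sum in (7) is at least $\kappa_{j+1}$. Otherwise each such block contributes $n_Q$. A block of type $i<j$ contributes at least $n_Q\kappa_i/t_i\ge n_Q/e_j$. In either case,

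$$\nu(S)\ge\tfrac18\min\{|S|/e_j,\ \kappa_{j+1}\}.$$

Multiplying by $\lambda_j$ and using (6) gives (B2). ∎

Theorems 1 and 3 follow from two choices of parameters.

**Proof (Theorem 1).** Let $K=\lfloor M^{1/(3k+2)}\rfloor$. If $K=1$, the claim follows from $\rho_k(M)\ge1$. Otherwise take

$$t_j=K^{3j+2}\le M,\qquad\kappa_j=2K^j.$$

Then $\lambda_j=1/(2K^{4j+2})$ and $e_j\le K^{2j}$. Both terms of the minimum in (6) are at least $K^{-(3j+1)}/\sqrt2$, so $\theta_j\ge K/(12t_j)$.

Apply Lemmas 9 and 8. For any $k$ permutations there is an index $j$ at which each costs at least $\gamma K/(768t_j)$, while $C^*_{s_j}\le5/t_j$. The ratio is at least $\gamma K/3840$, and $K\ge M^{1/(3k+2)}/2$. ∎

For $M\ge2^{3k+2}$, this proof gives the same lower bound even if the prepared permutations may be cut into groups of unequal and unlimited sizes.

**Proof (Theorem 3).** Choose an integer $a\ge2$ with $1/(a+1)<\epsilon$. Take $\kappa_0$ large, $t_j=\kappa_j^a$, and $\kappa_{j+1}=t_j$ for $j<k$. Then $\lambda_j=\kappa_j^{-(a+1)}$ and $e_j\le\kappa_j$. Therefore

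$$\theta_j\ge\tfrac18\lambda_j^{\frac12+\frac1{2(a+1)}},\qquad\frac5{t_j}=5\lambda_j^{1-\frac1{a+1}}.$$

Apply Lemmas 9 and 8. With $s_j$ seeds, $r_1/\lambda_j$ lies between $\gamma/16$ and $3$. Every $\lambda_j$ tends to $0$ as $\kappa_0$ grows, so the slack in the exponents absorbs the constants. ∎

### D. Doubling budgets

For the upper bound, we first construct a permutation suited to one block size and all seed numbers. The budget-doubling technique is familiar from the minimum latency problem [12]. Write $\mathcal P(\sigma,h)$ for the partition of $\sigma$ with group size $h$.

**Lemma 10.** *For every integer $m\ge1$ there is a permutation $\sigma^{(m)}$, depending only on $G$, $D$ and $m$, with the following property. For all $s$ and $h$, and every partition $\mathcal Q$ of the nodes into parts of size at most $m$,*

$$\sum_{S\in\mathcal P(\sigma^{(m)},h)}|S|u_s(S)\le9(m+h)\sum_{Q\in\mathcal Q}u_s(Q).$$

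**Proof.** For $i\ge0$, consider families of sets of size at most $m$ whose $f$-values sum to at most $2^i$. Let $\mathcal F_i$ be such a family that covers the most nodes. List the sets of $\mathcal F_0,\mathcal F_1,\dots$ one at a time, skipping nodes already listed. Every node eventually appears, and this defines $\sigma^{(m)}$.

Put $\tau=n/s\ge1$ and $\Phi=\sum_{Q\in\mathcal Q}u_s(Q)\ge1$. Let $i$ be the least index with $2^i\ge\tau\Phi$. The parts of $\mathcal Q$ with $u_s(Q)<1$ have total $f$-value at most $\tau\Phi$. The other parts contain at most $m\Phi$ nodes. Hence $\mathcal F_i$ misses at most $m\Phi$ nodes.

The prefix produced by $\mathcal F_0,\dots,\mathcal F_i$ consists of intervals $J$ of size at most $m$, with $\sum_Ju_s(J)\le2^{i+1}/\tau\le4\Phi$. Each $J$ meets at most $m/h+2$ groups. By subadditivity, the groups inside the prefix contribute at most $4(m+2h)\Phi$. The other groups contain at most $m\Phi+h$ nodes. The total is at most $(5m+9h)\Phi$. ∎

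**Proof (Theorem 2).** Fix $s$. Let $\mathcal P^*$ attain $C_s^*$ with group size $t$, and put $\Pi=\frac1n\sum_{S\in\mathcal P^*}|S|p_s(S)$. Then $C_s^*\ge1/t+\Pi$ and $\Pi\ge r_1$. For a positive integer $K$, we use the group size $h=\lceil t/K\rceil$. The first stage then costs at most $2/h\le2K/t$.

If $t\le K^2$, then $h\le K$. By a union bound, the second stage of any permutation costs at most $hr_1\le K\Pi$. So every permutation costs at most $2KC_s^*$. Taking $K=\lceil\sqrt M\rceil$ proves the last assertion of the theorem.

Now let $K=\lceil M^{1/(3k+2)}\rceil$, and prepare $\sigma^{(m)}$ for $m=K^3,K^6,\dots,K^{3k}$. It remains to treat $K^2<t\le K^{3k+2}$. In this case one of the prepared values of $m$ satisfies $m/K\le t\le K^2m$. In particular, $h\le Km$.

The groups of $\mathcal P^*$ of size exactly $t$ cover at least half of the nodes, so their $u_s$-values sum to at least $1/2$. The shorter group, if there is one, has $u_s\le1$. Hence (2) gives

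$$t\sum_{S\in\mathcal P^*}u_s(S)\le3\sum_{S\in\mathcal P^*}|S|u_s(S)\le6n\Pi/\gamma.$$

Split each group of $\mathcal P^*$ into at most $t/m+1$ parts of size at most $m$, and apply Lemma 10 to the resulting partition. The second stage of $\sigma^{(m)}$ costs at most

$$9(m+h)\Bigl(\frac1m+\frac1t\Bigr)\frac{6\Pi}\gamma=\Bigl(1+\frac mt+\frac hm+\frac ht\Bigr)\frac{54\Pi}\gamma\le\frac{216K\Pi}\gamma.$$

Thus $C_s(\sigma^{(m)})\le216KC_s^*/\gamma$, and $K\le2M^{1/(3k+2)}$. ∎

### E. Random venue systems

To prove Theorem 4, we replace Lemma 9 by a smaller, random system. Its small blocks are the polynomial set systems of Kautz and Singleton [13].

**Proof (Theorem 4).** Fix an integer $a>\max\{2,1/\epsilon\}$ and let $d=60a$. By Bertrand's postulate, choose a prime $q$ between $M^{1/(5a)}/2$ and $M^{1/(5a)}$. For large $M$ we have $q>d$. Put $K=q^a$, $N=K^{16}$, $L=K^5$ and

$$(t_0,\kappa_0,\theta_0)=\Bigl(K^2,\ q,\ \frac1{q^2K}\Bigr),\qquad(t_1,\kappa_1,\theta_1)=\Bigl(K^5,\ K,\ \frac1{2K^4}\Bigr).$$

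For large $M$ these parameters satisfy $32/L\le\theta_j\le 1$.

The set of venues is $[d]\times[N]$. There are $(N/K)^dK^8\le N^d$ *households*. Each household has a *slot* $(i,z)$ for every $i\in[d]$ and $z\in\mathbb F_q$. This slot carries an independent, uniformly random venue in $\{i\}\times[N]$. The members of a household are the $K^2$ polynomials $P$ over $\mathbb F_q$ of degree less than $2a$. Member $P$ uses the slots $(i,P(i))$ and attends their venues. Two members share fewer than $2a$ slots, and $|X|=(N/K)^dK^{10}$.

The households are the $0$-blocks. To form the $1$-blocks, split $[N]$ into intervals of length $K$. Classify each person by the $d$ intervals containing his or her venues. There are $(N/K)^d$ classes, each with $\nu\le K$. Cutting the classes into blocks of size $K^5$ leaves over at most a fraction $K^{-5}$ of $X$. So (B1) holds.

With probability tending to one as $M$ grows, both of the following hold.

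- **(E1)** For every integer $1\le v\le K/q$, no set of $vd$ venues contains all the venues of $36av$ persons from distinct households.
- **(E2)** For every $1\le m\le L$, the slots of any $m$ households carry more than $mdq-2md$ distinct venues.

For (E1), the arithmetic–geometric mean inequality shows that a fixed set of $vd$ venues contains all the venues of a given person with probability at most $(v/N)^d$. Households are independent. The failure probability for a given $v$ is therefore at most

$$(dN)^{vd}\bigl(|X|(v/N)^d\bigr)^{36av}\le q^{17avd}\bigl(q^{-d/2}\bigr)^{36av}=q^{-avd}.$$

For (E2), reveal the slots one at a time. Each repeats an earlier venue with conditional probability at most $Lq/N$. The failure probability for a given $m$ is at most

$$N^{md}\binom{mdq}{2md}\Bigl(\frac{Lq}N\Bigr)^{2md}\le\Bigl(\frac{4q^4L^2}N\Bigr)^{md}\le\Bigl(\frac4{K^2}\Bigr)^{md}.$$

The sums over $v$ and $m$ tend to zero. Fix an outcome satisfying (E1) and (E2).

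To verify (B2), let $|W|\le L$. By (E2), among any $m\le L$ households, fewer than $4md$ slots share their venue with another slot. Some household has fewer than $4d$ such slots. Put it last and repeat. This orders the households that meet $W$ so that each has fewer than $4d$ *old* slots, meaning slots whose venue occurs in an earlier household.

Give a person label $1$ if more than $d/2$ of his or her slots are old, and label $0$ otherwise. A household has at most 15 members with label $1$, because 16 such members would use more than $8d-\binom{16}2\cdot2a=4d$ old slots.

Suppose that $S\subseteq W$ avoids label $1$. Each household that meets $S$ contributes at least $d/2$ venues that occur in no earlier household. Hence $\nu(S)\ge|S|/(2K^2)$, and $\lambda_1\nu(S)\ge\theta_1^2|S|$.

Suppose that a nonempty $S\subseteq W$ avoids label $0$. Then it meets at least $|S|/15$ households. By (E1) and $\nu(S)\ge1$,

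$$\nu(S)\ge\min\{|S|/(1080a),\ K/q\}.$$

Since $q^3\ge1080a$, this gives $\lambda_0\nu(S)\ge\min\{\theta_0^2|S|,\theta_0\}$. Thus (B2) holds.

Lemma 8 now gives a graph of size polynomial in $M$. On this graph, every permutation loses a factor at least $\gamma\min_j(\theta_jt_j)/320=\gamma q^{a-2}/320$. This exceeds $M^{1/5-\epsilon}$ for large $M$. ∎

## III. Pooled Testing with an Unknown Propagation Probability

So far $\phi$ has been fixed, and only the number of seeds has varied. Changing $\phi$ has a stronger effect, because it changes which contacts carry most of the infections. Communities joined by many parallel paths matter most when $\phi$ is small. Larger communities joined by fewer paths matter most when $\phi$ is large.

**Proof (Theorem 5).** Put $A=2M$, $w_j=A^{3k+1-j}$ and $L=\lceil32\sqrt M\rceil$. The residents are the points of $\Gamma(w_0,\dots,w_k;2L)$, and we identify a cell with its set of adjacent points. For each cell of type $j$, add $A^{2j}$ hubs and join them to all the points of that cell. The hubs form at most a fraction $\sum_jA^{2j}/w_j\le1/M$ of the nodes. By taking disjoint copies, assume that $Mw_0$ divides $n$. Let $s_j=n/(Mw_j)$, and write $p^{(j)}$ for $p$ under the pair $(\phi_j,s_j)$.

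We first bound the optimal cost. Fix a resident $x$. Sum, over all nodes $y$ outside the type $j$ cell of $x$, the probability that a seed at $y$ infects $x$. There are three contributions.

- The cell of type $i<j$ contributes at most $w_i\phi_j^2A^{2i}=w_jA^{i-j}$, since each of its other points has exactly $A^{2i}$ paths of length two to $x$.
- The cell of type $i>j$ contributes at most $w_i=w_jA^{j-i}$.
- The adjacent hubs contribute at most $2A^{2k}\le w_j/M$.

The total is at most $3w_j/M$. So a group $S$ of $M$ residents within one cell of type $j$ has

$$p^{(j)}(S)\le\frac{s_j}n\Bigl(w_j+M\cdot\frac{3w_j}M\Bigr)=\frac4M.$$

List the cells of type $j$ one after another, followed by the hubs. Since $M$ divides $w_j$, this permutation costs at most $6/M$ with group size $M$.

Next, let $S$ consist of residents in distinct cells of type $j$. Some seed falls in one of these cells with probability at least $\frac12\min\{1,|S|/M\}$. That seed is the corresponding member of $S$, or it has $A^{2j}=\phi_j^{-2}$ edge-disjoint paths of length two to that member. It therefore infects that member with probability at least $1-1/e\ge1/2$. Hence

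$$p^{(j)}(S)\ge\tfrac14\min\{1,|S|/M\}.\tag{8}$$

Taking $|S|=1$ gives $r_1\ge1/(8M)$.

Finally, any set of at most $L$ points forms a forest together with its adjacent cells. Root each tree at a cell, and label each point with the type of its parent. A point whose label is not $j$ is the parent of its type $j$ cell. Such points therefore lie in distinct cells of type $j$. By (8), Lemma 6 applies with $v_j=p^{(j)}$ and $\theta_j=1/\sqrt M$, and it gives the lower bound $1/(32\sqrt M)$. ∎

## IV. Conclusion

For fixed $\phi$ and $D$, preparing $k$ permutations before the prevalence rate is known loses a factor $\Theta(M^{1/(3k+2)})$ on the worst graph. In particular, no replacement for the algorithm of Lin *et al.* that outputs one permutation can guarantee a loss of smaller order than $M^{1/5}$, even with unlimited computation. If $\phi$ is unknown and can be arbitrarily small, then already for $D=2$ a fixed number of permutations has the same worst-case order as random pooling.

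These results are asymptotic and concern the worst case. The constants are not optimized, and the graphs are too large to simulate. The bounds say nothing about groups of size 10, and they are consistent with the savings measured in [3].

Three extensions remain open.

(i) *Restricted graphs:* Which natural classes of social graphs admit one permutation with bounded loss?

(ii) *Population size:* Theorem 4 shows that the loss can be a power of $n$. We have not determined the best exponent.

(iii) *Computation:* Lemma 10 solves covering problems exactly. We do not know whether the guarantee of Theorem 2 can be attained in polynomial time.
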